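# NEURAL DESCRIPTION LOGIC MACHINES: WIDTH TWO SUFFICES, AND FORMULA EXTRACTION IS DOUBLY EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of translating between Neural Description Logic Machines (NDLMs) and the description logic $\mathcal D$, which has the expressive power of three-variable first-order logic. The two are known to define the same predicates. The known translation into networks, however, assumes exact Boolean modules and uses unbounded width, and the size bound for the translation into formulas is a tower of exponentials. We improve both directions and show that the improvements are optimal. First, every formula is computed exactly by an NDLM of width two and polynomial depth with identity activations, and to any accuracy with sigmoid activations. Width one is insufficient, whatever modules are used. Second, every NDLM of width $m$ and depth $d$ over $O(m)$ input predicates has an equivalent formula of length $2^{O((7m^2)^d)}$. Some require $2^{(2m^2)^{d-3}-1}$ distinct subformulas. The doubly exponential gap persists at width two with all weights in $\{-1,0,1,2\}$.

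## 1 INTRODUCTION

A logical characterization of a neural architecture says which predicates the networks can represent, and guarantees that each network can be rewritten as a formula. Its usefulness depends on how wide the networks must be and how long the formulas become.

NDLMs were introduced by Anonymous (2026) for learning unary and binary predicates. The main theorem of that paper (Theorem 6.1) states that they define exactly the predicates of a description logic $\mathcal D$. Its lower bound turns a formula into a network. It assumes that the pointwise modules compute Boolean functions exactly, which the affine and sigmoid modules of the experiments cannot do on their own. It also keeps subformulas in separate channels, so the width is unbounded. Its upper bound turns a network into a formula by enumerating types, and the bound on their number gains one exponential per layer.

This work removes the assumption, reduces the width to two, and reduces the tower to a double exponential. Neither the width nor the number of exponentials can be reduced further.

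## 2 RELATED WORK

**Symbolic approaches.** The logic $\mathcal D$ is a variant of the calculus of relations, which is as expressive as $\mathrm{FO}^3$ (Tarski & Givant, 1987). The closest size lower bound is due to Uezato & Nakamura (2026). They give $\mathrm{FO}^3$ formulas of length $O(k)$ that require $2^{k-1}$ compositions, even when subterms are shared. Following Jipsen et al. (1995), they use a random edge coloring in which definable relations depend only on colors, and they charge each composition at most twice. Our size lower bound shares this outline. Their coloring realizes every triangle, whereas we need a structure that omits certain triangles and realizes all others. We build it from sets that are large in one half of a ground set and small in the other, a pattern found in Alon & Frankl (1985). Our hard predicate is the parity of a maximum witness (cf. Beigel, 1994; Czumaj et al., 2007). Counting value changes along a chain goes back to Markov (1958).

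**Neural approaches.** The standard translation from logic to graph neural networks (GNNs) uses one channel per subformula (Barceló et al., 2020). GNNs with max aggregation produce finitely many feature vectors (Tena Cucala & Cuenca Grau, 2024), and our upper bound is a quantitative form of this observation for NDLMs. Such GNNs capture modal logic (Schönherr & Lutz, 2025) with any continuous non-polynomial activation (Kuusisto & Lutz, 2026, Theorem 10). These results give no constant bound on the width and do not cover the identity activation. One channel can suffice for a sum GNN to distinguish the same vertices as color refinement (see Kojelis & Lutz, 2026), which is a different requirement from computing a prescribed predicate.

From work on narrow feedforward networks we borrow two devices: packing data into one number (Park et al., 2021), and using an activation in its nearly linear range as a register (Kidger & Lyons, 2020). The obstruction at width one is the symmetry that separates Jordan closure from coherent closure (Muzychuk et al., 2019).

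## 3 ARCHITECTURE

We recall the definitions of Anonymous (2026). As in their theorem, arithmetic is exact and the optional transitive closure is not used.

### 3.1 The Description Logic

Concepts and roles of $\mathcal D$ are built from concept names $A$ and role names $P$:

$$
\begin{aligned}
C &::= A \mid \top \mid \bot \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists R.C \mid \forall R.C,\\
R &::= P \mid \top_R \mid \bot_R \mid id \mid \neg R \mid R\sqcap R \mid R\sqcup R \mid R^- \mid R\circ R \mid C\triangleright R.
\end{aligned}
$$

Here $R^-$ is the inverse, $\circ$ is composition, and $C\triangleright R$ contains the pairs of $R$ whose first object is in $C$. Interpretations have a finite number $n\ge1$ of objects. We identify predicates with their $0/1$ indicators and write $[\varphi]$ for the truth value of $\varphi$.

The *length* of a formula is the number of nodes in its syntax tree, and its *operator depth* is the height of that tree. The number of *distinct subformulas* is its size when repeated subformulas are shared.

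### 3.2 Layers

A layer receives real-valued concept channels $C_j(x)$ and role channels $R_i(x,y)$. Its first stage keeps these and adds the following channels, for all $i,j$ and $\alpha\in\{\min,\max\}$:

| Kind | Channel | Value |
|---|---|---|
| concept | $\mathrm{RQ}_\alpha(R_i,C_j)$ | $\alpha_y\, R_i(x,y)\,C_j(y)$ |
| concept | $\mathrm{RR}_\alpha(R_i)$ | $\alpha_y\, R_i(y,x)$ |
| role | $R_i\star_\alpha R_j$ | $\alpha_z\, R_i(x,z)\,R_j(z,y)$ |
| role | $R_i^{\mathsf T}$ | $R_i(y,x)$ |
| role | $\mathrm{CE}(C_j)$ | $C_j(x)$ |

The second stage applies one function to the vector of concept values at each object, and another to the vector of role values at each pair. In a general NDLM these functions are arbitrary. In an *identity NDLM* they are affine. In a *sigmoid NDLM* they are affine maps followed coordinatewise by $\sigma(u)=1/(1+e^{-u})$.

The input channels are the names of the signature together with $id$, and $q$ denotes their number. The *depth* is the number of layers. An NDLM has *width* $m$ if every hidden layer outputs at most $m$ concepts and at most $m$ roles. The last layer outputs one concept or one role.

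## 4 EXPRESSIVITY

A formula is *equivalent* to an NDLM at threshold $\tau$ if, in every interpretation, it holds exactly where the output is at least $\tau$.

**Theorem 4.1** (Expressivity with bounded resources)**.** Fix a signature with $q$ input channels.

(*Lower bound*) Let $F\in\mathcal D$ be a concept or role with $s$ distinct subformulas and operator depth $\delta$.

1. There is an identity NDLM of width $2$ and depth $O(s^2)$ whose output equals the indicator of $F$ in every interpretation.
2. For every $\varepsilon>0$ there is a sigmoid NDLM of width $2$ and depth $O(s^2)$ whose output is within $\varepsilon$ of this indicator in every interpretation.
3. Both statements also hold with width $O(s)$ and depth $\delta+O(1)$.

The implied constants depend only on $q$.

(*Upper bound*) Every NDLM of width $m\ge1$ and depth $d$ has, at every threshold, an equivalent formula in $\mathcal D$ of length at most
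$$2^{\,21q^2(7m^2)^{d-1}}.$$

Item 3 replaces the earlier depth bound $2\delta$, which required exact Boolean modules.

**Theorem 4.2** (Optimality)**.**

1. Let $E$ be a role name. No NDLM of width $1$ is equivalent, at any threshold, to
$$(E\sqcap(E\circ E))\circ(E\sqcap\neg(E\circ E)).$$
2. For all $m\ge1$ and $d\ge4$ there is an identity NDLM of width $m$ and depth $d$, with $q=3m+2$ and a role output, such that every formula equivalent to it at threshold $0$ has at least $2^{(2m^2)^{d-3}-1}$ distinct subformulas.
3. For all $k\ge1$ there is an identity NDLM of width $2$ and depth $2k+3$, with $q=5$, a role output, and all parameters in $\{-1,0,1,2\}$, such that every formula equivalent to it at threshold $0$ has at least $2^{2^k-1}$ distinct subformulas.

Both theorems are proved in Appendix A.

## 5 INTERPRETABILITY

The theorems determine the worst-case cost of an exact logical description of a network. Let $S(m,d)$ be the largest length of a shortest equivalent formula, over all thresholds and all NDLMs of width $m$ and depth $d$ with $q\le 3m+2$. Since $q\le5m$, for $m\ge1$ and $d\ge4$ we obtain

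$$(2m^2)^{d-3}-1\;\le\;\log_2 S(m,d)\;\le\;75\,(7m^2)^d .$$

Thus $\log\log S(m,d)=\Theta(d\log 2m)$. The same bounds hold when subformulas are shared, so naming auxiliary predicates does not avoid the growth.

Using $\mathrm{FO}^3$ as the target language does not give short descriptions either. Every $\mathrm{FO}^3$ formula $\varphi$ over binary relations with at most two free variables has an equivalent relational term of length $2^{O(|\varphi|)}$ (Nakamura, 2022, Theorem 3.1). Treating a concept name $A$ as the role $A\triangleright\top_R$, it follows that the networks of Theorem 4.2(3) require $\mathrm{FO}^3$ formulas of length $\Omega(2^k)$. The networks themselves are described by $O(k)$ bits.

## 6 CONCLUSIONS

NDLMs capture $\mathcal D$ with either of the activations used to train them, and two is the least width at which they do so. Translating them back into formulas has doubly exponential worst-case cost at every width. These results concern representation over the reals. The width-two networks store many truth values in one number, so their precision grows with the formula, and we make no claim that training finds them. The optimality examples have role outputs. We have not determined whether width one suffices for all concepts.

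## A THEORETICAL DETAILS

### A.1 Proof Sketch

**Lower bound.** One role channel stores the subformulas as binary digits. With identity activations, the other holds $id$, whose max-product with the first supplies a nonlinearity. A composition needs both channels, so we write its second operand off the diagonal of $id$ and erase it afterwards.

**Upper bound.** We enumerate the values that a channel can take. A minimum or maximum is attained at a single witness, so the number of values is only raised to a fixed power in each layer.

**Optimality.** A network of depth $d$ can assign doubly exponentially many weights to objects and then find the heaviest common neighbor of each pair. We construct an interpretation in which one Boolean composition separates at most two new pairs of consecutive weights.

### A.2 Proof of Theorem 4.1

#### A.2.1 Lower Bound

Represent a concept $C$ by the role $\hat C(x,y)=C(x)$. Then $\exists R.C$ becomes $R\circ\hat C$, $\forall R.C$ becomes $\neg(R\circ\neg\hat C)$, and $C\triangleright R$ becomes $\hat C\sqcap R$. The first layer obtains $\hat A$ for concept names $A$ through CE. A concept output is recovered in one further layer as $\mathrm{RR}_{\max}(\hat C^-)$. We may therefore assume that $F$ is a role.

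**Identity activations.** Assume for now that $n\ge2$. Call the two role channels $X$ and $Y$. A *routine* is a sequence of layers, independent of the interpretation, that starts and ends with $Y=id$. Channels that are not mentioned are copied.

When $Y=id$, we have $X\star_{\max}Y=\max(X,0)$ entrywise. Together with affine maps, this gives routines of constant depth that apply either of the following functions to all entries of $X$:

$$f_{p,\lambda}(v)=v+(\lambda-1)\max(v-p,0),\qquad g_{p,\lambda}(v)=v+(\lambda-1)\min(v-p,0).$$

They scale the values above $p$, respectively below $p$, by the factor $\lambda$ about $p$.

**Proposition A.1** (Moving one group of values)**.** Let the entries of $X$ lie in a fixed finite set $V$. Let $p\notin V$, $t\in\mathbb R$, and $e\in\{1,-1\}$. A routine of constant depth fixes each entry $v<p$ and maps each entry $v>p$ to $ev+t$.

*Proof.* By enlarging $V$, assume that it has elements on both sides of $p$. First let $e=1$, and put $u=p+t/(1-1/\lambda)$. Scaling by $\lambda$ about $p$ and then by $1/\lambda$ about $u$ sends $v$ to
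$$v+(u-p)(1-1/\lambda)=v+t.$$

If $t\ge0$, take $\lambda$ large and positive. Then $u\ge p$, and $f_{p,\lambda}$ sends the upper values above $u$. Following it by $f_{u,1/\lambda}$ has the required effect.

If $t<\min V-p$, take $\lambda$ negative and large in absolute value. Then $u<\min V$, and $f_{p,\lambda}$ sends the upper values below $u$. Following it by $g_{u,1/\lambda}$ has the required effect.

Every $t$ is the sum of a translation of the first kind and one of the second. The first preserves $\min V$ and keeps the upper values above $p$, so the two can be applied in this order.

For $e=-1$, translate the upper values by some $t_1>\max V-p$ and apply $f_{p+t_1,-1}$. An upper value $v$ becomes $2p+t_1-v>p$. Now translate the upper values by $t-2p-t_1$. ∎

**Proposition A.2** (Reading digits)**.** Let $X=\sum_{i<L}2^iB_i$ with Boolean matrices $B_i$. For any reals $u,u_0,\dots,u_{L-1}$, a routine of depth $O(L)$ replaces $X$ by $u+\sum_iu_iB_i$.

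*Proof.* Choose $\rho>0$ with $\rho\sum_i|u_i|<1/2$. Process $i=L-1,\dots,0$, maintaining before step $i$ that
$$X=\sum_{j\le i}2^jB_j+\rho\sum_{j>i}u_jB_j .$$
An entry is above $p=2^i-1/2$ where $B_i=1$, and below $p$ elsewhere. Apply Proposition A.1 with $e=1$ and $t=\rho u_i-2^i$. After the last step, divide by $\rho$ and add $u$. ∎

A *memory* is a matrix $M=\sum_{i<k}2^iB_i$, and the $B_i$ are its stored roles. Write $w=2^k$. To *append* a role $B$ is to pass from $X=M$ to $X=M+wB$. Call a role $T$ *thin* if it is irreflexive and every $x$ has some $z\ne x$ with $T(x,z)=0$.

**Proposition A.3** (Appending roles)**.** Let $A,B,T$ be stored roles, with $T$ thin. Each of
$$\neg A,\qquad A\sqcap B,\qquad A^-,\qquad A\circ\neg id,\qquad A\circ T$$
can be appended by a routine of depth $O(k)$.

*Proof.* By Proposition A.2, it suffices to produce a nonnegative integer matrix with $O(k)$ digits that has the stored roles and the new role at fixed digit positions. For the first three operations, use $M+w(1-A)$, $M+w(A+B)$, and $M+wM^{\mathsf T}$.

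For the other two, put $W=M+wA$. Then $0\le W<2w$, and $W\ge w$ exactly on $A$.

*Composition with $\neg id$.* Set $X\leftarrow W$ and then $Y\leftarrow1-Y$. The matrix $Z=X\star_{\max}Y$ has entries $\max_{z\ne y}W(x,z)$, so its digit of weight $w$ is $A\circ\neg id$. The next layer sets $X\leftarrow X+2wZ$ and $Y\leftarrow1-Y$.

*Composition with $T$.* Put $K=4w^2$ and $t=2(K+2w)$. Use Proposition A.2 to form $tT-(K+W)$, which is positive on $T$ and negative elsewhere. Proposition A.1 with $p=0$ and $e=-1$ then gives
$$X=(2T-1)\odot(K+W),$$
where $\odot$ is the entrywise product. Let $S=X\star_{\max}id=T\odot(K+W)$. This matrix is nonnegative and has zero diagonal. One layer sets
$$X\leftarrow 2S-X-K=W,\qquad Y\leftarrow id-S .$$

Consider the terms of $(X\star_{\min}Y)(x,y)$. The term $z=y$ is nonnegative. Every other term is $-W(x,z)S(z,y)\le0$, and there is at least one such term. Hence $Z=-(X\star_{\min}Y)$ is the integer matrix
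$$Z(x,y)=\max_z W(x,z)S(z,y).$$
On $A\circ T$ we have $wK\le Z\le(2w-1)(K+2w)<2wK$. Elsewhere $0\le Z\le(w-1)(K+2w)<wK$. So the digit of weight $wK=2^{3k+2}$ in $Z$ is $A\circ T$.

We also have $Y\star_{\min}Y=-S$. Indeed, for $x\ne y$ the terms $z\in\{x,y\}$ equal $-S(x,y)\le0$, and all others are nonnegative. For $x=y$ all terms are nonnegative, and one is zero because $T$ is thin. The next layer can therefore set
$$X\leftarrow X+2wZ,\qquad Y\leftarrow Y-Y\star_{\min}Y=id. \qquad ∎$$

These operations yield unions, the constant roles, and $A\circ\top_R=A\sqcup(A\circ\neg id)$. For a general composition $A\circ B$, put
$$U=\neg\big((\neg B\sqcap\neg id)\circ\top_R\big),\qquad T=B\sqcap\neg id\sqcap\neg U .$$
The role $U$ marks the rows in which $B$ contains every off-diagonal entry. These rows are empty in $T$, and every other row misses an off-diagonal entry, so $T$ is thin. Since $B=T\sqcup(U\sqcap\neg id)\sqcup(B\sqcap id)$, we have
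$$A\circ B=(A\circ T)\ \sqcup\ \big((A\sqcap U^-)\circ\neg id\big)\ \sqcup\ \big(A\sqcap((B\sqcap id)\circ\top_R)^-\big).$$
Thus each operator of $\mathcal D$ costs a constant number of appends.

The first layer packs the $q$ inputs into a memory and sets $Y=id$. We append all subformulas of $F$ and read off $F$ by Proposition A.2. There are $O(s)$ appends, each of depth $O(s+q)$.

**One-element interpretations.** The construction so far assumes $n\ge2$ and uses no hidden concept channel. We add one, $c$, to correct the case $n=1$.

The first layer sets $c=1+\sum_{i<q}2^ib_i$, where the $b_i$ are the input concepts and the channels $\mathrm{RR}_{\max}$ of the input roles. The second sets $c\leftarrow\mathrm{RQ}_{\min}(id,c)$. Now $c=0$ if $n\ge2$. If $n=1$, then $c$ is a positive integer code that determines the interpretation.

Choose a polynomial $\pi$ of degree at most $2^q$ with $\pi(0)=0$ whose value at each code is the desired output minus the final value of $X$. After the main computation, one layer sets $Y\leftarrow\mathrm{CE}(c)$ and $c\leftarrow0$. Layers of the form $c\leftarrow\mathrm{RQ}_{\max}(Y,c)+a$ then evaluate $\pi$ by Horner's rule. Finally, output $X+\mathrm{CE}(c)$. This adds $2^q+O(1)$ layers, corrects the case $n=1$, and changes nothing for $n\ge2$. Item 1 follows.

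**Sigmoid activations.** Consider programs with a real matrix $X$, a Boolean matrix $Y$, and the instructions

$$
\text{(a) } X\leftarrow a_1X+a_2X^{\mathsf T}+a_3Y+a_4,\qquad
\text{(b) } Y\leftarrow[X>p],\qquad
\text{(c) } Y\leftarrow[X>p]\circ Y,
$$

where $p$ is never an entry of $X$. Instructions (b) and (a) give the case $e=1$ of Proposition A.1. They therefore give Proposition A.2 and the first three operations of Proposition A.3.

To append $A\circ B$, form $X=M+wA+2wB$ and execute
$$Y\leftarrow[X>2w-\tfrac12],\quad X\leftarrow X-2wY,\quad Y\leftarrow[X>w-\tfrac12]\circ Y,\quad X\leftarrow X+2wY.$$
The result is $M+wA+2w(A\circ B)$, and Proposition A.2 removes the extra digit. So, for all $n\ge1$, a program of length $O(s^2)$ starts from the packed inputs and ends with $Y=F$. At each step, $X$ takes finitely many values over all interpretations. Its entries are therefore bounded, and bounded away from $p$.

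We simulate each instruction by one layer, maintaining channels
$$\tilde X=\tfrac12+\eta X+o(\eta),\qquad \tilde Y=Y+o(\eta)\qquad(\eta\to0^+).$$
All error terms are uniform over entries and interpretations. For bounded $u$ we have $\sigma(4\eta u)=\frac12+\eta u+o(\eta)$. The first layer can thus establish the invariant with $\tilde X=\sigma(4\eta M)$ and $\tilde Y=\sigma(-1/\eta)$, where $M$ packs the inputs.

Put $X'=(\tilde X-\frac12)/\eta=X+o(1)$. Instruction (a), which includes copying $X$, is simulated by
$$\sigma\big(4\eta(a_1X'+a_2X'^{\mathsf T}+a_3\tilde Y+a_4)\big).$$
Copying $Y$, instruction (b), and instruction (c) are simulated respectively by
$$\sigma\Big(\frac{\tilde Y-\frac12}{\eta}\Big),\qquad \sigma\Big(\frac{X'-p}{\eta}\Big),\qquad \sigma\Big(\frac{\tilde X\star_{\max}\tilde Y-\frac12-\eta p}{\eta^2}\Big).$$
For the last expression, note that $\tilde X(x,z)\tilde Y(z,y)$ is $\frac12+\eta X(x,z)+o(\eta)$ if $Y(z,y)=1$, and $o(\eta)$ otherwise. In all three cases the argument of $\sigma$ has the correct sign and absolute value $\Omega(1/\eta)$. The error is thus $e^{-\Omega(1/\eta)}=o(\eta)$.

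The output is $\tilde Y$, or $\sigma((\mathrm{RR}_{\max}(\tilde Y)-\frac12)/\eta)$ for a concept. Taking $\eta$ small proves item 2.

**Shallow networks.** For $n\ge2$ and Boolean operands,
$$A\sqcap B=(A+B-1)\star_{\max}id,\qquad A\sqcup B=A+B-(A\sqcap B),\qquad A\circ B=A\star_{\max}B,$$
and $\forall R.C$ is represented by $1-R\star_{\max}(1-\hat C)$. So each operator of $\mathcal D$ is an affine function of first-stage channels, computed from $id$ and affine functions of its operands.

By induction, layer $i+1$ of an identity NDLM can output $id$, all subformulas of operator depth at most $i$, and the affine functions of these needed at depth $i+1$. These are $O(s)$ channels. The correction for $n=1$ is as above.

With sigmoids, let layer $i+1$ approximate all subformulas of operator depth at most $i$ and their complements. Each is obtained by comparing $A$, $A+B$, $A^{\mathsf T}$, or $A\star_{\max}B$ with a half-integer, where $A$ and $B$ are channels already available. Applying $\sigma$ with gain $\pm1/\eta$ keeps all errors $o(1)$, uniformly over interpretations. This proves item 3. ∎

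#### A.2.2 Upper Bound

Call a channel *$(v,\ell)$-definable* if, over all interpretations, its values lie in a fixed set of size at most $v$, and for each $a$ in this set a formula of length at most $\ell$ holds exactly where the channel equals $a$.

**Proposition A.4** (One layer)**.** Let $v\ge2$ and $\mu\ge1$. Suppose that a layer receives at most $\mu$ channels of each kind, all $(v,v^3)$-definable, and put $\bar v=v^{7\mu^2}$. Then each output channel takes at most $\bar v$ values, and membership of its value in any given set of reals is defined by a formula of length at most $\bar v^3$.

*Proof.* Put $\ell=v^3$. Let $\varphi_a$ and $\psi_b$ define the values of two role channels. Their max-product equals $u$ exactly on
$$\Big(\bigsqcup_{ab=u}\varphi_a\circ\psi_b\Big)\sqcap\neg\Big(\bigsqcup_{ab>u}\varphi_a\circ\psi_b\Big).$$
There are at most $v^2$ possible values $u$, and the formula has length at most $v^2(2\ell+2)+3\le5v^2\ell$. For the minimum, reverse the inequality. For RQ use the disjuncts $\exists\varphi_a.\psi_b$, and for RR use $\exists\varphi_a^-.\top$. Transposition and CE are described by $\varphi_a^-$ and $\psi_b\triangleright\top_R$. The same length bound holds in each case.

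For each kind, the first stage has at most $3\mu$ channels with at most $v$ values, and at most $2\mu^2$ further channels with at most $v^2$ values. So there are at most $v^{3\mu+4\mu^2}\le\bar v$ intermediate vectors. Each is defined by a conjunction of at most $5\mu^2$ of the formulas above.

The output is a function of the intermediate vector. Any condition on it is therefore a disjunction of such conjunctions, of length at most
$$\bar v\cdot5\mu^2(5v^2\ell+1)\le30\mu^2v^5\,\bar v\le\bar v^3 .$$
The last step uses $30\mu^2\le2^{5\mu^2}$. ∎

The input channels are $(2,8)$-definable. Apply the proposition with $\mu=q$ to the first layer and with $\mu=m$ to the others. At the last layer $\bar v=2^{7q^2(7m^2)^{d-1}}$, and the condition that the output is at least $\tau$ has length at most $\bar v^3$. This completes the proof of Theorem 4.1. ∎

### A.3 Proof of Theorem 4.2

#### A.3.1 Width One

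Take as objects the twelve pairs $(i,j)$ with $i\ne j$ in $\{1,2,3,4\}$. Let $E$ join $(i,j)$ to $(j,i)$ and to both pairs $(i,k)$ with $k\notin\{i,j\}$. Interpret all other names as empty. The graph is undirected and vertex-transitive, so every concept channel is constant.

Every role channel of a width-one NDLM is symmetric on this interpretation. Indeed, if $R$ is symmetric, then so are $R^{\mathsf T}$ and $R\star_\alpha R$, and CE gives constant matrices. The second stage preserves symmetry. Products of different roles occur only in the first layer. There they are zero or have the symmetric entries $\alpha\{E(x,y),0\}$.

The edges that lie in triangles are exactly those from $(i,j)$ to $(i,k)$. Hence the formula in item 1 relates $(i,j)$ exactly to the pairs $(k,i)$ with $k\notin\{i,j\}$. It relates $(1,2)$ to $(3,1)$, but not conversely. This proves item 1. ∎

#### A.3.2 Counting Compositions

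Fix $N\ge2$. A *witness graph* is a finite graph whose objects are partitioned into *sorts* $\mathsf X,\mathsf Y,\mathsf Z_0,\dots,\mathsf Z_{N-1}$, each of size at least two. All edges run between $\mathsf X\cup\mathsf Y$ and $\mathsf Z=\bigcup_t\mathsf Z_t$.

Each unordered pair of distinct objects has a *label*. A pair between $\mathsf X\cup\mathsf Y$ and $\mathsf Z$ is labeled by its adjacency bit. A pair $x\in\mathsf X$, $y\in\mathsf Y$ is labeled by
$$h(x,y)=\{t: x\text{ and }y\text{ have a common neighbor in }\mathsf Z_t\}.$$
All other pairs have a dummy label.

A *request* consists of distinct objects $u,v$, a sort for a third object $w$, and labels of the appropriate kinds for $\{u,w\}$ and $\{v,w\}$. With the label of $\{u,v\}$, it describes a triangle. It is *forbidden* if the sorts of this triangle are $\mathsf X,\mathsf Y,\mathsf Z_t$ in some order, both adjacency bits are $1$, and the set label omits $t$. A forbidden request cannot be met.

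**Proposition A.5** (Extension property)**.** There is a witness graph in which every request that is not forbidden is met by some $w\notin\{u,v\}$.

*Proof.* Let $r$ be large. Take $|\mathsf X|=|\mathsf Y|=r^5$, and split each $\mathsf Z_t$ into halves $U_t,V_t$ of size $r$. For each $t$, make the following choices independently.

- Each $x\in\mathsf X$ is joined to each element of $U_t$ by a fair coin, and to two uniformly random *picks* in $V_t$, which may coincide.
- Each $y\in\mathsf Y$ does the same with $U_t$ and $V_t$ exchanged.

There are polynomially many requests in $r$. It suffices to show that each is unmet without being forbidden with probability $e^{-\Omega(r)}$. Constants may depend on $N$.

*Requests for $w\in\mathsf Z_t$.* If one of $u,v$ is in $\mathsf X$, the other is in $\mathsf Y$, and both requested bits are $1$, then the request is met or forbidden by the definition of $h$.

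Otherwise, use the half $V_t$ if $\{u,v\}$ avoids $\mathsf X$ or if adjacency to an object of $\mathsf Y$ is requested, and use $U_t$ in the remaining cases. Condition on the picks of $u$ and $v$. Each element of this half, other than $u$, $v$, and their picks, meets the request independently with probability at least $1/4$. There are at least $r-4$ such elements.

*Requests for $w\in\mathsf Y$.* By the Chernoff bound and a union bound, the following fails with probability $e^{-\Omega(r)}$: for all distinct $x,x'\in\mathsf X$ and all $t$, each of the four patterns of adjacency to $x,x'$ occurs on at least $r/8$ elements of $U_t$.

Condition on the choices of $\mathsf X\cup\{u,v\}$, and assume that this property holds and that the request is not forbidden. For a candidate $w\in\mathsf Y\setminus\{u,v\}$, the request imposes a separate condition on its choices for each $t$. There are three cases.

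1. *Neither $u$ nor $v$ is in $\mathsf Z_t$.* The condition prescribes, for each $x\in\{u,v\}\cap\mathsf X$, whether $t\in h(x,w)$. It holds if $w$ avoids the at most four picks of these objects in $V_t$, and both picks of $w$ are adjacent to exactly those $x$ for which $t$ is requested. This has probability at least $2^{-4}8^{-2}$.

2. *One of $u,v$ is in $\mathsf Z_t$, and neither is in $\mathsf X$.* The condition prescribes adjacency to at most two elements of $\mathsf Z_t$. It is ensured by fixing both picks and at most two coins.

3. *$\{u,v\}=\{x,z\}$ with $x\in\mathsf X$ and $z\in\mathsf Z_t$.* Let $b$ be the requested adjacency to $z$, and let $e$ be the requested value of $[t\in h(x,w)]$. If $b=1$ and $x$ is adjacent to $z$, then $e=1$, and it suffices that $w$ is adjacent to $z$.

   Otherwise, let the first pick of $w$ be an element of $U_t\setminus\{z\}$ that is adjacent to $x$ exactly if $e=1$. Let the second pick be $z$ if $z\in U_t$ and $b=1$, and let it equal the first otherwise. In $V_t$, let $w$ avoid the picks of $x$, and have adjacency $b$ to $z$ if $z\in V_t$. These requirements are consistent, since $z$ can be a pick of $x$ only if $b=0$. They ensure the condition, and they fix both picks and at most three coins.

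In cases 2 and 3 the probability is at least $1/(8r^2)$, and these cases occur for at most two values of $t$. So each of at least $r^5-2$ independent candidates succeeds with probability $\Omega(r^{-4})$. All fail with probability $e^{-\Omega(r)}$.

Requests for $w\in\mathsf X$ are symmetric. ∎

Fix such a graph. Add finitely many *auxiliary objects*, each forming its own sort and having dummy labels to all other objects. The *type* $\mathrm{tp}(u,v)$ consists of the sorts of $u$ and $v$ and their label, with a special label when $u=v$. An interpretation on these objects is *admissible* if:

- each concept name is a union of sorts;
- each role name is a union of types;
- no role name contains a pair between $\mathsf X$ and $\mathsf Y$, in either direction.

Put $h_t=\{0,\dots,t\}$. By Proposition A.5, each $h_t$ occurs as a label.

**Proposition A.6** (Cost of alternation)**.** In an admissible interpretation, every concept of $\mathcal D$ is a union of sorts and every role is a union of types. Suppose that a role $F$ satisfies
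$$F(x,y)=[t\text{ is even}]\quad\text{whenever }h(x,y)=h_t\text{ and }1\le t<N .$$
Then $F$ has at least $N/2$ distinct subformulas.

*Proof.* We first show that the set of pairs $(\mathrm{tp}(u,w),\mathrm{tp}(w,v))$, as $w$ ranges over all objects, depends only on $\mathrm{tp}(u,v)$. This is immediate for the contributions of $w\in\{u,v\}$ and of auxiliary $w$.

If $u,v$ are distinct and not auxiliary, the remaining contributions are exactly the requests that are not forbidden. If $u=v$, or if one of them is auxiliary, there is at most one label to prescribe. Every choice then occurs, by Proposition A.5 applied to two objects of the same sort. The first claim follows by induction on formulas, using the case $u=v$ for quantifiers.

For a role $R$, let $R\langle t\rangle=(R(x,y),R(y,x))$, where $x\in\mathsf X$, $y\in\mathsf Y$, and $h(x,y)=h_t$. Say that $R$ *separates* $t\in\{1,\dots,N-2\}$ if $R\langle t\rangle\ne R\langle t+1\rangle$.

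Role names and constant roles, including $id$, separate nothing. A role formed by a Boolean operator, inverse, or $\triangleright$ separates $t$ only if one of its role operands does. For a composition,
$$(R\circ S)(x,y)=\big(R(x,x)\wedge S(x,y)\big)\vee\big(R(x,y)\wedge S(y,y)\big)\vee\beta(h(x,y)),$$
where $\beta$ states that there is a witness outside $\{x,y\}$. The values $R(x,x)$ and $S(y,y)$ do not depend on the choice of $x$ and $y$.

The function $\beta$ is monotone under inclusion, because enlarging $h(x,y)$ never makes a request forbidden and does not affect auxiliary witnesses. It therefore changes at most once along $h_1\subset\dots\subset h_{N-1}$. The same argument applies to $(y,x)$. Hence $R\circ S$ separates at most two indices that neither $R$ nor $S$ separates.

The role $F$ separates all $N-2$ indices. Charge each index to a minimal role subformula that separates it. That subformula is a composition, and it is charged at most twice. So $F$ has at least $(N-2)/2$ distinct compositions, and it also has an atomic subformula. ∎

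#### A.3.3 The Networks

**The interpretation.** Given $m,k\ge1$, put
$$N_0=2,\qquad N_l=N_{l-1}^{2m^2},\qquad N=N_k=2^{(2m^2)^k}.$$
Take the graph of Proposition A.5 for this $N$. The signature has one concept name $B$ and role names $P_i,Q_i,M_i$ for $1\le i\le m$. With $id$, this gives $q=3m+2$.

The auxiliary objects are a marker and the *nodes* $(l,t,j,\pm)$, with *level* $0\le l<k$, *number* $0\le t<N_l$, and *kind* $1\le j\le m$. Each object of $\mathsf Z_t$ also counts as a node, with level $k$, number $t$, and kind $1$. The names are interpreted as follows.

- $B$ contains the nodes of level $0$ and number $1$.
- For a node of level $l\ge1$, write its number $t$ in base $N_{l-1}$. Name the $2m^2$ digits $t^+_{ij}$ and $t^-_{ij}$, for $1\le i,j\le m$, in a fixed order. For all $i,j$, the node has a $P_i$-edge to $(l-1,t^+_{ij},j,+)$ and a $Q_i$-edge to $(l-1,t^-_{ij},j,-)$.
- For each $j$, the marker has a $P_j$-edge to every node and an $M_j$-edge to every node of kind $j$.
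- Edges of the witness graph are directed towards $\mathsf Z$. An edge from $\mathsf X$ to $\mathsf Z_t$ with $t$ odd belongs to $Q_1$. All others belong to $P_1$.

This interpretation is admissible. By Proposition A.6, it remains to construct networks whose output at $(x,y)$ has sign $(-1)^t$ whenever $h(x,y)=h_t$ and $t\ge1$.

**Item 2.** Let $k=d-3$. The first layer outputs
$$E_i=P_i-Q_i+M_i,\qquad C_j=B+2\,\mathrm{RR}_{\max}(M_j).$$
The roles $E_i$ are copied through layer $k+1$. We maintain that, after layer $l+1$, every node of level $l$ and number $t$ satisfies
$$C_j=t+N_l\,[\text{its kind is }j].$$

This holds for $l=0$. Suppose that it holds for $l-1$, and consider a node of level $l$. Among its $P_i$-successors, the one of kind $j$ has the largest value of $C_j$. The same is true among its $Q_i$-successors. The two sets of successors are disjoint, their values are nonnegative, and all other objects contribute zero to RQ. At this node, therefore,
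$$
\begin{aligned}
\mathrm{RQ}_{\max}(E_i,C_j)&=N_{l-1}+t^+_{ij},\\
\mathrm{RQ}_{\min}(E_i,C_j)&=-(N_{l-1}+t^-_{ij}),\\
\mathrm{RR}_{\max}(E_j)&=1+[\text{its kind is }j].
\end{aligned}
$$
The required new values are affine in these channels, so one layer computes them.

After layer $k+1$, we have $C_1=N+t$ on $\mathsf Z_t$. On $\mathsf X$ the channel $C_1$ has a constant value $c$, because its level sets are definable by Proposition A.4 and hence are unions of sorts. Choose $\Lambda>2\max_t|N+t-c|$. Layer $k+2$ computes
$$H=\Lambda(E_1+E_1^{\mathsf T})+\mathrm{CE}(C_1)-c,$$
and layer $k+3$ outputs $H\star_{\max}H+H\star_{\min}H$.

Let $x\in\mathsf X$ and $y\in\mathsf Y$. The entry $H(x,w)$ is zero unless $w$ is a neighbor of $x$. A common neighbor in $\mathsf Z_a$ contributes the term
$$(-1)^a\Lambda(\Lambda+N+a-c),$$
whose absolute value exceeds $\Lambda^2/2$. All other terms have absolute value less than $\Lambda^2/2$.

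If $h(x,y)=h_t$ with $t\ge1$, the maximum is thus attained at the largest even $a\le t$, and the minimum at the largest odd $a\le t$. Their sum is $(-1)^t\Lambda$. The network has width $m$ and depth $d$, and every equivalent formula has at least $N/2=2^{(2m^2)^{d-3}-1}$ distinct subformulas.

**Item 3.** Use the interpretation for $m=1$, so that $N_l=2^{2^l}$. Order the two digits so that $t=N_{l-1}t^++t^-$. The first layer outputs
$$E=P_1-Q_1,\qquad G=2\cdot id,\qquad C_1=B.$$
For $l=1,\dots,k$, apply two layers, each performing its assignments simultaneously:
$$
\begin{aligned}
&C_1\leftarrow\mathrm{RQ}_{\max}(E,C_1), && C_2\leftarrow-\mathrm{RQ}_{\min}(E,C_1);\\
&C_1\leftarrow\mathrm{RQ}_{\max}(G,C_1)+C_2, && G\leftarrow G\star_{\max}G .
\end{aligned}
$$

Before round $l$, we have $G=N_{l-1}\cdot id$, and $C_1$ gives the number of each node of level $l-1$. At a node of level $l$, the first layer of the round produces $t^+$ and $t^-$. The second produces $t$ and $G=N_l\cdot id$. This maintains the invariant.

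In the last of these layers, output $S=E+E^{\mathsf T}$ in place of $E$. The next layer keeps $S$ and replaces $G$ by
$$H=G\star_{\max}S+\mathrm{CE}(C_1).$$
For $z\in\mathsf Z_a$ and $y\in\mathsf Y$, this gives $H(z,y)=N\,[z\text{ is adjacent to }y]+a$. The final layer outputs $S\star_{\max}H+S\star_{\min}H$.

At $(x,y)$, a common neighbor in $\mathsf Z_a$ contributes $(-1)^a(N+a)$, and every other term has absolute value less than $N$. The output is therefore $(-1)^t$ when $h(x,y)=h_t$ and $t\ge1$. The network has width $2$, depth $2k+3$, and parameters in $\{-1,0,1,2\}$. Proposition A.6 gives the bound $N/2=2^{2^k-1}$. ∎
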